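\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\tW}{\widetilde W}

\begin{document}

\title{The Range of Least Favorable Distributions in\\ Minimax Sequential Testing for Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process with one of two intensities $\lambda_0<\lambda_1$ is tested sequentially, at unit cost per unit of time and with error costs $a$ and $b$. Mei and Wang observed numerically that the least favorable prior need not be uniform when $a=b$. We determine how far from uniform it can be. For equal costs, the possible least favorable probabilities of $\lambda_1$ form exactly the interval $(0,\bar\pi)$, where $\bar\pi\approx0.6134$ and the odds $\bar\psi=\bar\pi/(1-\bar\pi)$ solve $1+\psi+\psi^2=e^{1+1/\psi}$. The upper bound holds whenever the log-likelihood ratio is a L\'evy process without negative jumps. We also find the exact range for every cost ratio $a/b\le1$ and for every $a/b\ge52$. Its endpoint is approached as $\lambda_0/\lambda_1\to0$ in the first case and as $\lambda_0/\lambda_1\to1$ in the second. For the remaining ratios we give upper and lower bounds on the endpoint.
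\end{abstract}

\paragraph{MSC codes} Primary: 60G40, 62C20. Secondary: 60G51, 62L10.

\section{Introduction}

A Poisson process is monitored continuously, and its intensity is known to be one of two numbers $0<\lambda_0<\lambda_1$. The observer pays one per unit of time, pays $a$ for wrongly accepting $\lambda_0$, and pays $b$ for wrongly accepting $\lambda_1$. The study of this problem goes back to \cite{DKW}. When $\lambda_1$ has a given prior probability $\pi$, the optimal test was found in \cite{PS}. Bayesian solutions for compound Poisson processes and for other L\'evy processes appear in \cite{DS,BM}.

When no prior is given, one looks for the \emph{least favorable distribution} $\pi^*$, which maximizes the Bayes risk. For the drift of a Brownian motion with $a=b$, symmetry gives $\pi^*=1/2$; see \cite{DeG,EM} for minimax sequential tests of a drift. The Poisson case was taken up by Mei and Wang \cite{MW}. They characterize the least favorable odds $\psi^*=\pi^*/(1-\pi^*)$ of a saddle point as a zero of a function on the Bayesian continuation interval. They also show that a saddle point exists if a numerically computed constant $\gamma^*$ is negative. One of their main observations is that equal costs do not force $\pi^*=1/2$, and they support it by an example with $\psi^*\approx0.977$.

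This leaves open how large the asymmetry can be, and in which direction. The continuation interval gives no uniform information, since it grows to $(0,\infty)$ with the costs. The answer turns out to be governed by two decreasing bijections of $(0,\infty)$,
\begin{equation}\label{ZM}
Z(\psi)=\frac{\psi+e^{1+1/\psi}}{(1+\psi)^2},\qquad M(\psi)=\frac{e^{1/\psi-\psi}}{\psi^2}.
\end{equation}
We prove that, as the intensities and the costs vary with $k=a/b$ fixed, the set of least favorable odds is exactly
\[
\big(0,Z^{-1}(k)\big)\quad\text{if }k\le1,\qquad\qquad \big(0,M^{-1}(k)\big)\quad\text{if }k\ge52
\]
(Theorems \ref{upper} and \ref{sharp}). For equal costs, $\pi^*$ therefore takes every value in $(0,\bar\pi)$ and no other, where
\[
\bar\psi=Z^{-1}(1)\approx1.5868,\qquad \bar\pi=\bar\psi/(1+\bar\psi)\approx0.6134 .
\]
For $1<k<52$ we bound the endpoint of the range from both sides, but we do not determine it.

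Three features of the result should be pointed out. First, the upper bounds hold for every experiment whose log-likelihood ratio is a L\'evy process without negative jumps, and the Poisson family is extremal in this whole class. Second, the two regimes have opposite extremals: $Z$ comes from $\lambda_0/\lambda_1\to0$, and $M$ from $\lambda_0/\lambda_1\to1$ with large costs. Third, for equal costs the bound turns the existence condition of \cite{MW} into an explicit one. We have $\gamma^*<0$ whenever $a(\lambda_1-\lambda_0)\ge(1+\bar\psi)^2/\bar\psi\approx4.217$, and this constant cannot be lowered (Corollary \ref{saddle}).

We know of no earlier bound on $\pi^*$ that is uniform in the intensities and the size of the costs. The closest analogue is in information theory. The capacity-achieving input of a binary-input channel lies between $1/e$ and $1-1/e$, and Z-channels are extremal \cite{Maj,KM}. Our argument is different. It expresses the Bayes risk through a scale function, a tool used for sequential probability ratio tests in \cite{AAI}. It then exploits two classical properties of ruin probabilities: Lundberg's inequality and the ``new worse than used'' inequality (see \cite{Br}).

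Section \ref{sec:for} formulates the problem, and Section \ref{sec:aux} computes the Bayes risk. The upper bounds are proved in Section \ref{sec:main}, and the matching examples are constructed in Section \ref{sec:ex}. Section \ref{sec:num} gives numerical values, and Section \ref{sec:con} concludes.

\section{Formulation}\label{sec:for}

1. Let $\PP_0$ and $\PP_1$ be the laws of the observed process under $H_0$ and $H_1$. We assume that they are equivalent on each $\sigma$-field of the observation filtration. Let $L$ be the likelihood ratio process and $Y=\log L$. We call the experiment \emph{one-sided} if, under $\PP_0$ and relative to this filtration, $Y$ is a nonzero L\'evy process without negative jumps. For a Poisson process $X$ started at $0$,
\[
Y_t=X_t\log(\lambda_1/\lambda_0)-(\lambda_1-\lambda_0)t ,
\]
so the experiment is one-sided. More generally, so is any pair of distinct, locally equivalent L\'evy laws whose L\'evy measure under $H_1$ dominates that under $H_0$ \cite[Section 33]{Sato}. All experiments below are one-sided.

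\smallskip
2. A test is a stopping time $\tau$, finite under both laws, together with a decision $d\in\{0,1\}$ made at time $\tau$. Its two risks are
\[
r_0=\EE_0\tau+b\,\PP_0(d=1),\qquad r_1=\EE_1\tau+a\,\PP_1(d=0).
\]
A prior is identified with its odds $\psi=\pi/(1-\pi)$. Put $\Psi_t=\psi L_t$ and $g(\psi)=(a\psi)\wedge b$. Minimizing the average risk $(r_0+\psi r_1)/(1+\psi)$ over $d$ gives, as in \cite{MW},
\[
\bar J(\psi;\tau)=\frac1{1+\psi}\,\EE_0\Big[\int_0^\tau(1+\Psi_t)\,dt+g(\Psi_\tau)\Big].
\]
The Bayes risk is $V(\psi)=\inf_\tau\bar J(\psi;\tau)$. The function $U(\psi)=(1+\psi)V(\psi)$ is the infimum of the lines $r_0+\psi r_1$ over all tests. Hence it is concave and nondecreasing, and $0\le U\le g$.

\smallskip
3. The \emph{least favorable distribution} $\psi^*$ is the maximum point of $V$. It exists and is unique by Proposition \ref{lfd}. A \emph{saddle point} is a pair $(\varphi,\tau^*)$ such that
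\[
\bar J(\psi;\tau^*)\le\bar J(\varphi;\tau^*)\le\bar J(\varphi;\tau)\quad\text{for all }\psi\text{ and }\tau .
\]
These inequalities give $V(\psi)\le V(\varphi)$, so $\varphi=\psi^*$. Thus our upper bounds apply to the least favorable distributions of \cite{MW}. Our examples in Theorem \ref{sharp} all have saddle points, so the range is the same under either definition.

\medskip
\noindent{\bf Problem (Range):} Given $k>0$, find all values of $\psi^*$ that occur with $a/b=k$.

\medskip
4. Let $I_0=-\EE_0Y_1\in(0,\infty)$ and $I_1=\EE_1Y_1\in(0,\infty]$. A change of the time unit multiplies $a$, $b$ and $V$ by one constant. It leaves $a/b$, $\psi^*$ and $I_1/I_0$ unchanged. \emph{In all proofs we choose the unit so that $I_0=1$.}

\section{The Bayes risk and some auxiliary results}\label{sec:aux}

Define
\[
W(y)=\PP_0\Big(\sup_{t\ge0}Y_t\le y\Big),\qquad \kappa(q)=\log\EE_0e^{-qY_1}\quad(q\ge-1).
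\]
The process $-Y$ is spectrally negative with mean one, so $W$ is its scale function. We use the following standard facts; see \cite[Chapter 8]{Kyp} and \cite[Section 2]{KKR}.

\begin{theorem}\label{scale}
{\rm(1)} $W$ vanishes on $(-\infty,0)$ and is continuous and strictly increasing on $[0,\infty)$. For $q>0$ we have $\int_0^\infty e^{-qy}W(y)\,dy=1/\kappa(q)$.

{\rm(2)} Let $x\le c$, and let $\sigma$ be the first time at which $x-Y_t$ reaches $c$. Then $\sigma<\infty$ $\PP_0$-a.s., and for Borel $f\ge0$,
\[
\EE_0\int_0^\sigma f(x-Y_t)\,dt=\int_{-\infty}^c\big(W(c-y)-W(x-y)\big)f(y)\,dy .
\]
\end{theorem}

The measure $dW$ includes the mass $W(0)$ at zero. For $x\ge0$ put
\begin{equation}\label{tW}
\theta(x)=e^x\big(1-W(x)\big),\qquad \tW(x)=\int_{[0,x]}e^y\,dW(y)=e^xW(x)-\int_0^xe^yW(y)\,dy .
\end{equation}
The next lemma contains the estimates that are uniform over all one-sided experiments.

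\begin{lemma}\label{ineq}
{\rm(1)} $0\le\theta\le1$, and $\theta(y)\theta(y')\le\theta(y+y')$ for $y,y'\ge0$.

{\rm(2)} $\tW(x)\le(1-\theta(x))(1+x/2)+\theta(x)x\le1+x$.

{\rm(3)} Suppose that $w=W(x)>0$, and put $\eta=\tW(x)/w-1$ and $z=e^x-1$. Then
\[
0\le\eta\le\tfrac12\log\big[(1+\tfrac z4)(1+\tfrac{3z}4)\big]\le\log(1+\tfrac z2)\le x,\qquad \int_0^xW(y)\,dy\ge(x-\eta)w .
\]
\end{lemma}

\begin{proof}
(1) The maximal inequality for the martingale $L$ gives $1-W(y)\le e^{-y}$. If $Y$ passes above $y$ and afterwards rises by more than $y'$, then its supremum exceeds $y+y'$. The strong Markov property gives the second claim.

(2) Substituting $W(y)=1-e^{-y}\theta(y)$ in \eqref{tW} gives $\tW(x)=1-\theta(x)+\int_0^x\theta(y)\,dy$. By (1),
\[
\theta(y)+\theta(x-y)\le1+\theta(y)\theta(x-y)\le1+\theta(x).
\]
Hence $\int_0^x\theta(y)\,dy\le x(1+\theta(x))/2$, which is the claim.

(3) Clearly $\eta\ge0$, with equality at $x=0$. Let $x>0$. We have $w=(1-\theta(x))+\theta(x)(1-e^{-x})$ and $1+x/2\le x/(1-e^{-x})$. So (2) gives $\tW(x)\le wx/(1-e^{-x})$, that is,
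\[
\eta\le\frac{x}{1-e^{-x}}-1=\int_0^1\log(1+vz)\,dv .
\]
Jensen's inequality on $[0,\frac12]$ and on $[\frac12,1]$ gives the stated bounds on $\eta$. Finally,
\[
\int_0^x(w-W(y))\,dy\le\int_0^xe^y(w-W(y))\,dy=\tW(x)-w=\eta w .\qedhere
\]
\end{proof}

We now compute $U$. For $\beta>0$, define a measure on $[0,\infty)$ by
\[
\nu(dy)=(1+\beta)\,dW(y)+W(y)\,dy .
\]
For $0<\psi\le\beta$ and $x=\log(\beta/\psi)$, put
\begin{align}
R_0(x)&=b-\nu[0,x]=b-(1+\beta)W(x)-\int_0^xW(y)\,dy,\label{R0}\\
R_1(x)&=\frac1\beta\int_{[0,x]}e^y\,\nu(dy)=\frac{W(x)}\psi+\tW(x),\label{R1}\\
u_\beta(\psi)&=R_0(x)+\psi R_1(x)=b-\int_0^xW(y)(1+\psi e^y)\,dy .\label{u}
\end{align}
Set $u_\beta=b$ on $[\beta,\infty)$. Differentiating the last integral gives $u_\beta'(\psi)=R_1(x)$ for $\psi<\beta$. Thus $u_\beta$ is strictly increasing and strictly concave on $(0,\beta]$.

The threshold form of the solution below is classical, and the Poisson case is in \cite{PS}. We include a proof because we need the explicit formulas and the converse statement.

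\begin{proposition}\label{bayes}
Either $U=g$, or there are $0<\alpha<\beta$ such that, with $A=\log(\beta/\alpha)$,
\begin{equation}\label{fit}
b=\nu[0,A],\qquad a=\frac1\beta\int_{[0,A]}e^y\,\nu(dy).
\end{equation}
Conversely, suppose that \eqref{fit} holds for some $0<\alpha<\beta$. Then $\alpha<b/a<\beta$, $U(\psi)=a\psi$ on $(0,\alpha]$, and $U=u_\beta$ on $[\alpha,\infty)$. The first exit time of $\Psi$ from $(\alpha,\beta)$ is optimal.
\end{proposition}

\begin{proof}
Fix $\beta$ and $0<\varepsilon\le\psi$, and let $\sigma_\varepsilon$ be the time at which $\Psi$ first reaches $\varepsilon$. Apply Theorem \ref{scale}(2) with $x=\log(\beta/\psi)$, $c=\log(\beta/\varepsilon)$ and $f(y)=(1+\beta e^{-y})1_{\{y>0\}}$. This gives
\[
\EE_0\int_0^{\sigma_\varepsilon}(1+\Psi_t)1_{\{\Psi_t<\beta\}}\,dt=u_\beta(\psi)-u_\beta(\varepsilon).
\]
By the strong Markov property, every stopping time $\tau\le\sigma_\varepsilon$ satisfies
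\begin{equation}\label{dyn}
u_\beta(\psi)=\EE_0\Big[\int_0^\tau(1+\Psi_t)1_{\{\Psi_t<\beta\}}\,dt+u_\beta(\Psi_\tau)\Big].
\end{equation}
If $u_\beta\le g$, then \eqref{dyn} gives $u_\beta(\psi)\le(1+\psi)\bar J(\psi;\tau\wedge\sigma_\varepsilon)$ for every $\tau$. As $\varepsilon\downarrow0$ we have $\sigma_\varepsilon\uparrow\infty$. Monotone and bounded convergence therefore show that
\begin{equation}\label{ver}
u_\beta\le g\quad\Longrightarrow\quad u_\beta\le U .
\end{equation}

Suppose that \eqref{fit} holds. It says that $R_0(A)=0$ and $R_1(A)=a$, so the line $a\psi$ is tangent to $u_\beta$ at $\alpha$. Consequently $\alpha<b/a<\beta$ and $u_\beta\le g$, with equality at $\alpha$ and on $[\beta,\infty)$. The exit time from $(\alpha,\beta)$ leaves $\Psi$ at one of these points. So \eqref{dyn} and \eqref{ver} give $U=u_\beta$ on $[\alpha,\infty)$, and this exit time is optimal. Since $U$ is concave, $0\le U\le g$ and $U(\alpha)=a\alpha$, we also have $U(\psi)=a\psi$ on $(0,\alpha]$.

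For existence, let $\Xi(\beta)=\sup_{0<\psi\le b/a}(u_\beta(\psi)-a\psi)$ for $\beta\ge b/a$. The function $u_\beta(\psi)$ is jointly continuous, nonincreasing in $\beta$ and nondecreasing in $\psi$. It tends to $-\infty$ as $\psi\downarrow0$ or $\beta\uparrow\infty$. Hence the supremum is attained, $\Xi$ is continuous, and $\Xi(\beta)\to-\infty$. Since $\Xi(b/a)\ge0$, some $\beta$ has $\Xi(\beta)=0$, and for this $\beta$ we have $u_\beta\le g$.

If $\beta=b/a$, then \eqref{ver} gives $U(b/a)=b$, and so $U=g$. Otherwise $u_\beta(b/a)<b$, and the supremum is attained at some $\alpha<b/a$. There $u_\beta(\alpha)=a\alpha$ and $u_\beta'(\alpha)=a$, which is \eqref{fit}.
\end{proof}

\begin{proposition}\label{lfd}
$V$ has a unique maximum point $\psi^*$. If $U=g$, then $\psi^*=b/a$. Otherwise let $h(\psi)=R_1(x)-R_0(x)$ on $[\alpha,\beta]$, where $x=\log(\beta/\psi)$. Then $h$ is continuous and strictly decreasing, with
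\begin{equation}\label{gamma}
h(\alpha)=a,\qquad h(\beta)=W(0)\frac{(1+\beta)^2}{\beta}-b .
\end{equation}
If $h(\beta)\ge0$, then $\psi^*=\beta$. If $h(\beta)<0$, then $\psi^*$ is the zero of $h$ and a saddle point exists.
\end{proposition}

\begin{proof}
The case $U=g$ is immediate, and the properties of $h$ follow from \eqref{R0}, \eqref{R1} and \eqref{fit}. The function $V$ is strictly increasing on $(0,\alpha]$ and strictly decreasing on $[\beta,\infty)$. In between, $V'(\psi)=h(\psi)/(1+\psi)^2$. This identifies $\psi^*$.

Consider the optimal test for a prior $\varphi\in(\alpha,\beta)$. Its line $r_0+\psi r_1$ lies above $U$ and touches it at $\varphi$, so it is the tangent there. Hence $r_i=R_i(\log(\beta/\varphi))$. If $h(\varphi)=0$, the test has average risk $V(\varphi)$ under every prior, and this gives a saddle point.
\end{proof}

The proof shows that $h=r_1-r_0$ for the Bayes test. In the Poisson case it is therefore the function $h$ of \cite[Section 4]{MW}, and $h(\beta)$ is their constant $\gamma^*$.

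\section{Upper bounds for the least favorable distribution}\label{sec:main}

Besides $Z$ and $M$, we use the decreasing bijection
\[
K(\psi)=\max\Big\{Z(\psi),\ \frac{\psi+e^{1+1/\psi}}{2\psi^2}\Big\}.
\]
We fix $0<\psi\le\psi^*$ and bound $a/b$ in terms of $\psi$. Note that $1/\psi<Z(\psi)$, because $e^{1+1/\psi}>2+1/\psi$. Also $1/\psi<M(\psi)$ when $\psi<1$. If $U=g$ or $\psi\le\alpha$, then $a/b\le1/\psi$, and both lemmas below hold trivially.

In their proofs we may thus assume that $\alpha<\psi\le\beta$. Write
\[
x=\log(\beta/\psi)\ge0,\qquad s=A-x=\log(\psi/\alpha)>0,\qquad R_i=R_i(x),
\]
and put
\begin{equation}\label{N}
N(v)=\nu(x,x+v]=(1+\beta)\big(W(x+v)-W(x)\big)+\int_x^{x+v}W(y)\,dy .
\end{equation}
Propositions \ref{bayes} and \ref{lfd} give
\begin{equation}\label{split}
\begin{gathered}
R_0=N(s)\le R_1,\qquad a=R_1+\frac1\psi\int_0^se^v\,dN(v),\\
b=R_0+(1+\psi e^x)W(x)+\int_0^xW(y)\,dy .
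\end{gathered}
\end{equation}
Moreover $w=W(x)>0$, since otherwise $R_1=0<b=R_0$.

\begin{lemma}\label{lemZ}
If $0<\psi\le\psi^*$, then $a/b<K(\psi)$. If in addition $\psi\ge3/2$, then $a/b<Z(\psi)$.
\end{lemma}

\begin{proof}
Take $\eta$ and $z$ from Lemma \ref{ineq}(3), and put
\[
r=R_0/w,\qquad \bar r=R_1/w=1+1/\psi+\eta ,
\]
so that $0<r\le\bar r$. The function $N$ is continuous, and $N(v)>wv$ for $v>0$ because $W$ is strictly increasing. Hence
\[
\int_0^se^v\,dN(v)<\int_0^se^{N(v)/w}\,dN(v)=w(e^r-1).
\]
Together with \eqref{split} and Lemma \ref{ineq}(3), this yields
\[
\frac ab<\Theta(r):=\frac{\bar r+(e^r-1)/\psi}{r+1+\psi e^x+x-\eta}.
\]
The numerator is convex in $r$, and the denominator is positive and affine. So $\Theta(r)\le\max\{\Theta(0),\Theta(\bar r)\}$. Since $\eta\le x$, we have $\Theta(0)\le1/\psi<Z(\psi)$.

It remains to bound $\Theta(\bar r)$. With $\pi=\psi/(1+\psi)$ and $\omega=\psi/(\psi+e^{1+1/\psi})$,
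\begin{equation}\label{Theta}
\Theta(\bar r)=\frac{\psi(1+\eta)+e^{1+1/\psi}e^\eta}{(1+\psi)^2+\psi x+\psi^2z}
=Z(\psi)\,\frac{1+\omega\eta+(1-\omega)(e^\eta-1)}{1+\pi x+\pi^2(z-x)} .
\end{equation}
Since $\eta\le e^\eta-1\le z/2$, the last fraction is at most
\[
\frac{1+z/2}{1+\pi^2z}\le\max\Big\{1,\frac1{2\pi^2}\Big\}.
\]
This proves $a/b<K(\psi)$.

Now let $\psi\ge3/2$. Then $\pi\ge0.6$, and $\omega\ge0.22$ because $\omega$ increases with $\psi$ and $e^{5/3}<5.3$. The last fraction in \eqref{Theta} is nonincreasing in both $\omega$ and $\pi$. It therefore suffices to prove
\begin{equation}\label{elem}
0.22\,\eta+0.78\,(e^\eta-1)\le0.36\,z+0.24\,x .
\end{equation}
For $z\ge4$, Lemma \ref{ineq}(3) gives $e^{2\eta}\le1+z+\frac3{16}z^2\le(1+0.46z)^2$. Then \eqref{elem} follows from $0.78\cdot0.46<0.36$ and $\eta\le x$. For $0\le z\le4$ we use $e^\eta\le1+z/2$, which reduces \eqref{elem} to
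\[
0.03\,z\le0.22\log\frac{1+z}{1+z/2}+0.02\log(1+z).
\]
The right side is concave, vanishes at $z=0$, and exceeds $0.14$ at $z=4$. So the inequality holds on $[0,4]$.
\end{proof}

For small $\psi$ we must also use the growth of $W$ beyond $x$. We compare $W$ with $1-e^{-y}$, the scale function of the Brownian experiment.

\begin{lemma}\label{lemM}
If $0<\psi\le\psi^*$ and $\psi\le2/5$, then $a/b<M(\psi)$.
\end{lemma}

\begin{proof}
Write $M=M(\psi)$ and $\theta=\theta(x)$, and note that $M\ge M(2/5)>50$. Suppose that $a\ge Mb$. Since $\alpha<b/a$,
\[
e^s=\psi/\alpha>\psi M=e^{1/\psi}e^{-\psi}/\psi>e^{1/\psi}.
\]
Put
\[
\rho=R_0+(1-\theta)(\psi+e^{-x}),\qquad \zeta=\rho-1/\psi .
\]
Insert $W(x)=1-\theta e^{-x}$ and the bound $W(y)\ge1-e^{-y}$ into \eqref{N} and \eqref{split}. This gives
\begin{equation}\label{rho}
\rho\ge s+\psi(1-e^{-s}),\qquad b\ge x+\rho+\psi(e^x-1).
\end{equation}
In particular $\rho\ge s>1/\psi\ge5/2$, and $\zeta>0$. On the other hand, $R_0\le R_1\le1/\psi+\tW(x)$. So Lemma \ref{ineq}(2) gives
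\begin{equation}\label{zeta}
\zeta\le\theta x+(1-\theta)\big(1+\psi+e^{-x}+x/2\big)\le\max\big\{x,\ 1.4+e^{-x}+x/2\big\}.
\end{equation}

Next we bound $a$. By \eqref{rho}, $e^s-\psi\le\exp(s-\psi e^{-s})\le e^{\rho-\psi}$. Using $a=R_1(A)=W(A)/\alpha+\tW(A)$ and Lemma \ref{ineq}(2), we obtain
\[
a\le\frac{e^s}\psi+1+x+s\le\frac{e^{\rho-\psi}}\psi+2+x+\rho\le M\Big(\psi e^\zeta+\frac{x+\rho}{25}\Big).
\]
Combine this with $a\ge Mb$ and \eqref{rho}. It follows that
\begin{equation}\label{mu}
\mu:=e^\zeta-e^x+1\ge\frac{24}{25\psi}\Big(\zeta+\frac1\psi\Big)\ge6+2.4\,\zeta .
\end{equation}
In particular $\zeta>x$, so \eqref{zeta} gives $\zeta\le1.4+e^{-x}+x/2$.

If $x\le1$, then $e^{-x}+x/2\le1$, and so $\zeta\le2.4$. If $x>1$, then $\zeta\le1.77+x/2$, and
\[
\mu\le1+e^{1.77}e^{x/2}-e^x\le1+e^{3.54}/4<10 .
\]
By \eqref{mu}, we again have $\zeta\le2.4$. But $e^\zeta<6+2.4\zeta$ on $[0,2.4]$, by convexity and $e^{2.4}<11.1$. Since $\mu\le e^\zeta$, this contradicts \eqref{mu}.
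\end{proof}

The two lemmas give the main bound.

\begin{theorem}\label{upper}
Consider any one-sided experiment and any costs $a,b>0$, and let $k=a/b$.

{\rm(1)} If $k\le1$, then $\psi^*<Z^{-1}(k)$. In particular, $a=b$ implies $\psi^*<\bar\psi$, where $\bar\psi$ is the positive root of $1+\psi+\psi^2=e^{1+1/\psi}$.

{\rm(2)} If $k\ge52$, then $\psi^*<M^{-1}(k)$.

{\rm(3)} For every $k$, $\psi^*<K^{-1}(k)$.
\end{theorem}

\begin{proof}
Since $Z(3/2)>1$, in case (1) we have $Z^{-1}(k)>3/2$. Since $M(2/5)<52$, in case (2) we have $M^{-1}(k)<2/5$. In each case let $\psi$ be the asserted bound. If $\psi\le\psi^*$, then Lemma \ref{lemZ} or Lemma \ref{lemM} gives $k<k$.
\end{proof}

\section{Extremal examples}\label{sec:ex}

We now return to Poisson processes. Put
\[
p=\lambda_0/\lambda_1\in(0,1),\qquad \ell=\log(1/p),\qquad m=p/(1-p).
\]
Inverting the Laplace transform in Theorem \ref{scale}(1) gives the classical series (compare \cite{DKW})
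\begin{equation}\label{erlang}
W_p(y)=(1-m\ell)\sum_{0\le j\le y/\ell}\frac{(m(j\ell-y))^j}{j!}\,e^{m(y-j\ell)},\qquad y\ge0 .
\end{equation}
Define also $W_0(y)=1$ and $W_1(y)=1-e^{-y}$ for $y\ge0$.

The map $p\mapsto W_p$ is continuous on $[0,1]$ for locally uniform convergence on $[0,\infty)$. On $(0,1)$ this follows from \eqref{erlang}. At $p=0$ it follows from $1-m\ell\le W_p\le1$. At $p=1$ it follows from
\[
e^{-y-\ell}\le1-W_p(y)\le e^{-y}.
\]
Here the first inequality is optional stopping of $L$ at the first passage of $Y$ above $y$, where the overshoot is at most $\ell$.

The idea is to prescribe the least favorable distribution and then solve for the costs. Take $p\in[0,1]$, $\psi>0$ and $x\ge0$ with $W_p(x)>0$. Use $W=W_p$ and $\beta=\psi e^x$ to define $\nu$ and $R_1(x)$. Let $A>x$ be the solution of
\[
\nu(x,A]=R_1(x),
\]
and \emph{define} $a$ and $b$ by \eqref{fit}. The left side above is continuous, strictly increasing and unbounded in $A$. So $A$ is unique and depends continuously on $(p,\psi,x)$. By \eqref{R0} and \eqref{R1}, the ratio $Q(p,\psi,x)=a/b$ is continuous too.

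For $p\in(0,1)$ this construction gives a Poisson problem with $h(\psi)=0$. By Propositions \ref{bayes} and \ref{lfd}, it has $\psi^*=\psi$, and it has a saddle point if $x>0$.

\begin{theorem}\label{sharp}
Let $k>0$ and $0<\psi<\max\{Z^{-1}(k),M^{-1}(k)\}$. There are intensities $0<\lambda_0<\lambda_1$ and costs with $a/b=k$ for which a saddle point exists and $\psi^*=\psi$.

Consequently, the range of $\psi^*$ is exactly $(0,Z^{-1}(k))$ if $k\le1$, and exactly $(0,M^{-1}(k))$ if $k\ge52$. This holds both for Poisson processes and for all one-sided experiments.
\end{theorem}

\begin{proof}
We evaluate $Q$ at the two ends of the family, writing $s=A-x$ and $R_1=R_1(x)$. For $p=0$ we have $R_1=1+1/\psi$ and $\nu(x,x+v]=v$. Thus $s=R_1$, and
\[
Q(0,\psi,x)=\frac{\psi+e^{1+1/\psi}}{(1+\psi)^2+\psi x+\psi^2(e^x-1)} .
\]
This equals $Z(\psi)$ at $x=0$ and tends to $0$ as $x\to\infty$.

For $p=1$ we have $\nu(dy)=(1+\beta e^{-y})\,dy$. Hence
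\[
s+\psi(1-e^{-s})=R_1=x+\frac{1-e^{-x}}\psi,\qquad
Q(1,\psi,x)=\frac{R_1+s+(e^s-1)/\psi}{R_1+x+\psi(e^x-1)} .
\]
As $x\to\infty$ we get $s-x\to1/\psi-\psi$, and therefore $Q(1,\psi,x)\to M(\psi)$.

For fixed $\psi$, the image of the connected set $\{(p,x):0<p<1,\ x>0\}$ under $Q$ is an interval. Its closure contains $0$, $Z(\psi)$ and $M(\psi)$. Since $0<k<\max\{Z(\psi),M(\psi)\}$, the interval contains $k$. The statement about the range now follows from Theorem \ref{upper}.
\end{proof}

The same examples show how far the existence condition of \cite{MW} can be made explicit.

\begin{corollary}\label{saddle}
Consider the Poisson problem with $a=b$. Let $\Delta=\lambda_1-\lambda_0$ and $c_*=(1+\bar\psi)^2/\bar\psi$.

{\rm(1)} If $a\Delta\ge c_*$, then $\gamma^*<0$, and so a saddle point exists. No smaller constant guarantees $\gamma^*<0$.

{\rm(2)} If $2<a\Delta\le4$, then $\psi^*>1$.
\end{corollary}

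\begin{proof}
By \cite[Theorem 2.1]{PS}, $U\ne g$ if and only if $\Delta>1/a+1/b$. This holds in both cases, so $\beta>1$. Since $W_p(0)=1-m\ell=I_0/\Delta$, formula \eqref{gamma} reads, in the original time unit,
\[
\gamma^*=\frac{(1+\beta)^2}{\Delta\beta}-a .
\]
The function $(1+\beta)^2/\beta$ is increasing and exceeds $4$ for $\beta>1$. In case (2) we thus have $\gamma^*>0$, and $\psi^*=\beta>1$. Whenever $\gamma^*\ge0$, Theorem \ref{upper} gives $\beta=\psi^*<\bar\psi$, and so $a\Delta<c_*$. This proves the first claim in (1).

For the second claim, fix $0<\delta<\bar\psi$. For small $p>0$ we have $Q(p,\bar\psi-\delta,0)>1$ by continuity, while $Q(p,\bar\psi,0)<1$ by Lemma \ref{lemZ}. So $Q(p,\psi,0)=1$ for some $\psi\in(\bar\psi-\delta,\bar\psi)$. This example has $a=b$, $\gamma^*=0$ and $a\Delta=(1+\psi)^2/\psi$. The last quantity tends to $c_*$ as $\delta\to0$.
\end{proof}

Finally, the lower endpoint $0$ is approached in every fixed experiment with jumps. The cause is the inequality $I_1>I_0$, as the first-order asymptotics of \cite{Ch} would suggest.

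\begin{proposition}\label{large}
Consider a one-sided experiment with $a=b$. If $Y$ is continuous, then $\psi^*=1$ for all $a$. Otherwise $I_1>I_0$, and
\[
\lim_{a\to\infty}\psi^*\log a=\frac1{1-I_0/I_1}.
\]
\end{proposition}

\begin{proof}
If $Y$ is continuous, it is a Brownian motion with drift, and the experiment is symmetric. Then $V(\psi)=V(1/\psi)$, and uniqueness gives $\psi^*=1$. Otherwise let $\Pi\ne0$ be the L\'evy measure of $Y$ under $\PP_0$. The L\'evy--Khintchine formula and $\EE_0L_1=1$ give
\[
I_1-I_0=\int_{(0,\infty)}(ye^y-2e^y+y+2)\,\Pi(dy)=\sum_{n\ge3}\frac{n-2}{n!}\int_{(0,\infty)} y^n\,\Pi(dy)>0 .
\]
Since $1-W(y)\le e^{-y}$, the identity $\kappa(q)\int_{[0,\infty)} e^{-qy}\,dW(y)=q$ extends analytically to $q>-1$. As $\varepsilon\downarrow0$ we have $\kappa(\varepsilon-1)/\varepsilon\to-I_1$, and hence $\varepsilon\int_{[0,\infty)} e^{-\varepsilon y}\,d\tW(y)\to1/I_1$. Karamata's Tauberian theorem gives $\tW(x)/x\to1/I_1$.

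For large $a$ we have $U\ne g$, because $U(1)\le(1+1)\bar J(1;\tau)<a$ when $\tau$ is the constant time $1$. Then $\alpha<1<\beta$, and \eqref{fit} becomes
\[
(1+\beta)W(A)+\int_0^AW(y)\,dy=a=\frac{W(A)}\alpha+\tW(A).
\]
The first equation gives $a\le1+e^A+A$, so $A\to\infty$ and $W(A)\to1$. Then $\beta$ and $1/\alpha$ are $O(a)$, so $A=O(\log a)$. It follows that $\beta\sim a$ and $1/\alpha\sim a$.

Now take $\psi=c/\log a$ with $c>0$ fixed. Both $x=\log(\beta/\psi)$ and $s=\log(\psi/\alpha)$ are asymptotic to $\log a$. By \eqref{N} and $1-W(y)\le e^{-y}$, we have $R_0(x)=s+O(1)$. With \eqref{R1}, this gives
\[
h(c/\log a)/\log a\to1/c+1/I_1-1 .
\]
Since $h$ is decreasing and $I_0=1$, the claim follows.
\end{proof}

Thus, among one-sided experiments, only the Brownian one has a uniform least favorable distribution for all equal costs. For every Poisson pair, $\pi^*$ lies above $1/2$ for some equal costs and below $1/2$ for others.

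\section{Numerical example}\label{sec:num}

The following values illustrate Theorem \ref{sharp}; no proof depends on them. Take $x=0$ in the construction of Section \ref{sec:ex}, and put $r=1+1/\psi$ and $c=1+m(1+\psi)$. If $A\le\ell$, only the first term of \eqref{erlang} is needed. Then $e^{mA}=1+mr/c$, and the condition $a=b$ becomes
\[
(1+mr/c)^{1+1/m}=1+(1+m)\psi^2r/c .
\]
Solving this equation gives the table below. The condition $A\le\ell$ holds in each case.
\[
\begin{array}{c|cccc}
\lambda_1/\lambda_0 & 2 & 5 & 101 & \to\infty\\ \hline
a(\lambda_1-\lambda_0) & 4.017 & 4.076 & 4.205 & 4.217\\
\psi^* & 1.140 & 1.317 & 1.566 & 1.587\\
\pi^* & 0.533 & 0.568 & 0.610 & 0.613
\end{array}
\]
The example of \cite{MW} has $\lambda_0=1$, $\lambda_1=5$ and $a=b=2$, and its $\pi^*$ is slightly below $1/2$. For the same intensities, $a=b\approx1.019$ gives $\pi^*\approx0.568$. As $a=b\to\infty$, Proposition \ref{large} gives $\psi^*\log a\to I_1/(I_1-I_0)\approx2.44$.

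\section{Concluding remarks}\label{sec:con}

With equal costs, the least favorable distribution can put arbitrarily little weight on the larger intensity, but its weight there is always below $\bar\pi\approx0.6134$. The assumption on the sign of the jumps cannot be dropped. Exchanging the two hypotheses in the Poisson examples replaces $\pi^*$ by $1-\pi^*$, which can be arbitrarily close to $1$.

For $1<k<52$, our theorems place the upper endpoint of the range between $\max\{Z^{-1}(k),M^{-1}(k)\}$ and $K^{-1}(k)$. We conjecture that the first quantity is the endpoint for every $k$. The extremal experiment would then switch from one end of the Poisson family to the other at the crossing of $Z$ and $M$, near $k=4.1$.

\end{document}
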